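# Stable Rings, Jammed Highways: Global Ring-Road Stability Does Not Imply String Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks whether stability on ring roads carries over to highways when car following is nonlinear. We study vehicles that respond more strongly to a closing gap than to an opening one, in a model with a piecewise linear range policy, no delay and no braking limit. If the braking gain is at least the range policy gradient $\kappa$, uniform flow is globally asymptotically stable on rings of every size and composition. The same vehicles can be string unstable on a straight road. For identical vehicles with braking gain $\kappa$, headway gain $\alpha$ and acceleration gain $\beta$ satisfying $\alpha+2\beta<2\kappa$, every maneuver by which the lead vehicle permanently loses distance creates a jam whose duration grows at least linearly along the chain. The threshold is sharp, and the growth theorem extends to mixed traffic. A second driving law is globally stable on every ring and linearly string stable at its cruising speed, yet one sufficiently long stop creates a queue that grows forever.

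## 1 Introduction

Much of what is known about traffic waves comes from ring roads. Experiments on rings showed that jams form without a bottleneck [1] and that an automated vehicle can remove them [2]. Rings are also convenient for analysis, since they give autonomous systems without a lead vehicle. Highways are open, however. There the relevant property is string stability: perturbations of the lead vehicle should not grow along the chain.

Linear theory links the two settings. For identical vehicles, stability of arbitrarily long rings and string stability have the same boundary [3, 4, 5]; see [6, 7] for further comparisons. Molnár, Hopka, Upadhyay, Van Nieuwstadt and Orosz [8] organize their study of connected automated vehicles (CAVs) around this link. They extend it to *virtual rings*, in which a CAV on a straight road responds to a vehicle behind it.

Less is known beyond linearization. Karafyllis, Theodosis and Papageorgiou [9] construct nonlinear controllers that are string stable and, under an additional condition, globally stable on a ring. The two properties are proved separately. This leaves a basic question. If a driving law dissipates every jam on every ring, must it dissipate jams on a highway?

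We show that the answer is no. The cause is a familiar one: braking is prompt and accelerating is sluggish. This asymmetry appears in the generalized force model [10, 11], in the asymmetric full velocity difference model [12], and in cruise controllers with safety filters [13]. The idea that it can sustain jams goes back to Newell [14], and it underlies slow-to-start automata [15] and hysteresis models [16]. To our knowledge, it has not been shown to separate global ring stability from string stability.

For the delay-free model of Sec. 2, we obtain the following results.

- Every ring is globally asymptotically stable. Virtual rings with a time headway filter converge from all safe states (Theorem 1).
- If braking is matched to the range policy and acceleration is sufficiently sluggish, every slowdown on a straight road creates a jam that grows without bound (Theorem 2). For identical vehicles the condition is sharp (Theorem 3).
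- After a long enough stop, a queue can grow forever even in linearly string stable traffic (Theorem 4).

The Appendix extends the counterexample to an open set of gains. None of this contradicts the linear equivalence. One of our laws has no linearization at uniform flow, and for the other the jam is triggered at finite amplitude.

The main tool concerns the speed that a vehicle has *recovered* from its lowest speed so far. Although the dynamics are nonlinear, this quantity obeys a linear transfer function inequality on the positive real axis.

We introduce the model in Sec. 2 and state the results in Sec. 3. Sections 4 and 5 contain the proofs.

## 2 Asymmetric Car Following

### 2.1 Models for Longitudinal Vehicle Dynamics

Vehicle $n$ follows vehicle $n-1$ on a single lane, so our numbering is opposite to that of [8]. Its headway $h_n$ and speed $v_n$ satisfy

$$\dot h_n=d_n,\qquad \dot v_n=u_n,\qquad d_n=v_{n-1}-v_n. \tag{1}$$

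The acceleration and the range policy are

$$u_n=\min\big\{\alpha_n\big(V_n(h_n)-v_n\big)+\varphi_n(d_n,v_n),\ a_{\max}\big\},\qquad V_n(h)=\min\{\kappa_n(h-h_{\rm st}),\ v_{\max}\}, \tag{2}$$

with positive constants $\alpha_n,\kappa_n,h_{\rm st},a_{\max},v_{\max}$. The speed response $\varphi_n$ is locally Lipschitz and satisfies

$$\varphi_n(d,v)=b_nd\ \text{ for } d\le0,\qquad 0\le\varphi_n(d,v)\le\kappa_nd\ \text{ for } d\ge0,\qquad b_n\ge\kappa_n. \tag{3}$$

We call the braking *matched* if $b_n=\kappa_n$. We write $x^\pm=\max\{\pm x,0\}$ and omit the index of a parameter when the vehicle is clear.

**Example 1.** The *two-gain law* is

$$\varphi(d,v)=\beta d^+-b\,d^-,\qquad 0\le\beta\le\kappa\le b. \tag{4}$$

This is the speed response of [12]. For $\beta=0$ it is that of the generalized force model as written in [11]. With matched braking, and below the free-flow headway, it is adaptive cruise control combined with the time headway filter of [13], when the filter enforces the range policy itself at rate $\alpha$.

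**Example 2.** The *slow-start law* is

$$\varphi(d,v)=\min\{\kappa d,\ \gamma(v-v_{\rm c})^+\},\qquad \gamma,v_{\rm c}>0. \tag{5}$$

Its braking is matched. Near any uniform flow with speed in $(v_{\rm c},v_{\max})$ the dynamics are linear, with link transfer function $\kappa/(s+\kappa)$. Such a flow is linearly string stable.

We introduce the speed permitted by the headway and its unused part:

$$w_n=\kappa_n(h_n-h_{\rm st}),\qquad e_n=w_n-v_n.$$

Since $u_n\le\alpha_ne_n+\kappa_nd_n$, every solution satisfies

$$\dot e_n=\kappa_nd_n-u_n\ge-\alpha_ne_n. \tag{6}$$

A vehicle cannot cross the speed limit while its predecessor respects it, because $u_n\le0$ when $v_n\ge v_{\max}\ge v_{n-1}$. If $e_n\ge0$ and $v_n\le v_{\max}$, then $V_n(h_n)\ge v_n$ and

$$u_n\ge-b_nd_n^-. \tag{7}$$

Such a vehicle decelerates only when it is faster than its predecessor. Thus the *safe states*, defined by $e_n\ge0$ and $0\le v_n\le v_{\max}$ for all $n$, form an invariant set. On this set $h_n\ge h_{\rm st}$.

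### 2.2 Rings, Virtual Rings and Straight Roads

Fix $v^*\in(0,v_{\max})$. The uniform flow is $v_n=v^*$, $h_n=h_n^*=h_{\rm st}+v^*/\kappa_n$. We consider three configurations.

On a *ring* of $N$ vehicles, $v_0=v_N$ and $\sum h_n=\sum h_n^*$.

In a *virtual ring*, $v_0\equiv v^*$, vehicles $2,\dots,N$ obey (2), and vehicle 1 is a CAV with

$$u_1=\min\Big\{\alpha_1\big(V_1(h_1)-v_1\big)+\min\{\beta d_1+\beta_{\rm B}(v_N-v_1),\ \kappa_1d_1\},\ a_{\max}\Big\},\qquad \beta,\beta_{\rm B}\ge0. \tag{8}$$

This is the adaptive traffic control of [8] with the filter of Example 1. It also satisfies (6) and respects the speed limit.

On a *straight road*, vehicles $n=1,2,\dots$ follow a lead vehicle whose speed $v_0(t)\in[0,v_{\max}]$ is a prescribed Lipschitz function. All vehicles are in uniform flow for $t\le0$. Their position deviations are

$$x_n(t)=\int_0^t\big(v_n(\xi)-v^*\big)\,{\rm d}\xi.$$

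The lead maneuver is a *slowdown* if $\limsup_{t\to\infty}x_0(t)<0$. For instance, any dip in speed followed by a return to $v^*$ is a slowdown, however shallow and brief.

## 3 Rings versus Highways

### 3.1 Dissipation of Jams on Rings

**Theorem 1.** *Consider any finite number of vehicles, not necessarily identical, that obey (1)–(3).*

*(a) On a ring, the uniform flow is Lyapunov stable. Every solution with initial speeds at most $v_{\max}$ converges to it exponentially.*

*(b) In the virtual ring (8), every solution starting from a safe state converges to the uniform flow.*

No condition on the strength of the acceleration response is needed.

### 3.2 Growth of Jams on Straight Roads

Define

$$T(s)=\frac{\beta s+\alpha\kappa}{s^2+(\alpha+\beta-\gamma)s+\alpha\kappa}, \tag{9}$$

where $\gamma=0$ for the two-gain law and $\beta=0$ for the slow-start law.

Consider a chain with finitely many types of two-gain vehicles. Assume that the share of each type among the first $n$ vehicles converges as $n\to\infty$. This includes periodic orderings and, almost surely, independent and identically distributed ones. With $\langle\cdot\rangle$ denoting the average over the limiting shares, set

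$$\tau_{\rm b}=\Big\langle\frac1\kappa\Big\rangle,\qquad \tau_{\rm a}=\sup_{s>0}\frac{\langle-\ln T(s)\rangle}{s}. \tag{10}$$

These are times per vehicle, associated with the braking front and the acceleration front of a jam.

**Theorem 2.** *Let the vehicles obey the two-gain law with matched braking, and suppose that $\tau_{\rm a}>\tau_{\rm b}$. For every slowdown and all $\tau_{\rm b}<\rho_1<\rho_2<\tau_{\rm a}$, there are $\varepsilon>0$ and $n_0$ such that*

$$v_n(t)\le v^*-\varepsilon\qquad\text{for all } n\ge n_0 \text{ and } t\in[\rho_1n,\rho_2n]. \tag{11}$$

*The hypothesis $\tau_{\rm a}>\tau_{\rm b}$ holds whenever*

$$\Big\langle\frac{\alpha+2\beta-2\kappa}{\alpha\kappa^2}\Big\rangle<0. \tag{12}$$

We call the region (11) a jam. Its depth $\varepsilon$ depends on the maneuver but not on $n$. For identical vehicles, (12) reads $\alpha+2\beta<2\kappa$, and this cannot be weakened.

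**Theorem 3.** *Let identical vehicles obey the two-gain law with matched braking and $\alpha+2\beta\ge2\kappa$. Put $\tilde v_n=v_n-v^*$. If $\|\tilde v_0\|_2+\|\tilde v_0\|_\infty$ is sufficiently small, then $\|\tilde v_n\|_2\le\|\tilde v_{n-1}\|_2$ for all $n$, and $\|\tilde v_n\|_\infty\to0$.*

**Example 3.** Take $\alpha=0.4\,{\rm s}^{-1}$, $\beta=0$ and $b=\kappa=0.6\,{\rm s}^{-1}$. Then $\tau_{\rm b}\approx1.667$ s, while $s=0.4\,{\rm s}^{-1}$ gives $\tau_{\rm a}\ge2.5\ln(7/3)\approx2.118$ s. Every ring is globally stable, but on a straight road the jam of vehicle $n$ lasts longer than $0.45\,n$ seconds for large $n$.

**Remark 1 – Penetration of automation.** For one automated vehicle per $N$ human drivers, equality in (12) gives the nontrivial zero-frequency string stability boundary of [8]. On the unstable side of that boundary, Theorem 2 gives a nonlinear instability of the matched two-gain model. By Theorem 1, the same mixture is globally stable on rings at every penetration, including zero.

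### 3.3 Growing Queues in Linearly String Stable Traffic

A long slowdown keeps almost its full depth, and this remains true for the slow-start law.

**Theorem 4.** *Let identical vehicles obey the matched two-gain law or the slow-start law. Suppose that $0<T(s)<{\rm e}^{-s/\kappa}$ for some $s>0$, and put $r=-\ln T(s)/s$. Let $1/\kappa<\rho<r$ and $0\le v_{\rm L}<\bar v<v^*$, with $\bar v\le v_{\rm c}$ for the slow-start law.*

*For all sufficiently large $L$ the following holds. If $v_0(t_{\rm L})\le v_{\rm L}$ and $v_0$ is nonincreasing on $[0,t_{\rm L}+L]$, then, whatever the lead vehicle does afterwards,*

$$v_n(t)\le\bar v\qquad\text{for all } n\ge1 \text{ and } t\in[t_0+\rho n,\ t_0+rn],\qquad t_0=t_{\rm L}+L/2. \tag{13}$$

**Example 4.** Take the slow-start law with $\alpha=0.4\,{\rm s}^{-1}$, $\kappa=0.6\,{\rm s}^{-1}$, $\gamma=0.2\,{\rm s}^{-1}$ and $v_{\rm c}<v^*$. Then $T(\kappa)=1/3<{\rm e}^{-1}$. The cruising flow is linearly string stable, and every ring is globally stable. Nevertheless, one sufficiently long stop brings every follower nearly to rest, for a time that grows at least linearly with its index.

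**Remark 2 – Why the configurations differ.** In safe traffic the lowest speed can only rise. On a ring it approaches $v^*$ at a rate that depends on $N$, and we make no claim that transients on long rings are short. On a straight road the two fronts of the jam keep separating. The lowest speed then rises so little from one vehicle to the next that its limit stays below $v^*$.

### 3.4 Energy Efficiency

The energy measure used in [8] is

$$\mathcal E_n(t)=\int_0^tv_n\,\big(\dot v_n+a_{\rm r}+c_{\rm r}v_n^2\big)^+\,{\rm d}\xi,\qquad a_{\rm r},c_{\rm r}>0.$$

Let $\mathcal E^*(t)$ be its value in uniform flow.

**Corollary 1.** *In Theorem 2, suppose that $v_0(t)=v^*$ for all large $t$. Then each vehicle returns to uniform flow, but there is $c>0$ such that, for all large $n$,*

$$\|v_n-v^*\|_2^2\ge cn,\qquad \liminf_{t\to\infty}\big(\mathcal E_n(t)-\mathcal E^*(t)\big)\ge cn.$$

*In particular, the head-to-tail $\mathcal L_2$ gain is unbounded in $n$.*

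*Proof.* The first bound follows from (11). Theorem 1(b) with $\beta_{\rm B}=0$ gives the return to uniform flow, so $x_n(\infty)=x_0(\infty)$. Dropping the positive part in $\mathcal E_n$ and using $v^3\ge v^{*3}+3v^{*2}(v-v^*)+2v^*(v-v^*)^2$ for $v\ge0$, we get

$$\mathcal E_n(t)-\mathcal E^*(t)\ge-\tfrac12v^{*2}+(a_{\rm r}+3c_{\rm r}v^{*2})\,x_n(t)+2c_{\rm r}v^*\int_0^t(v_n-v^*)^2\,{\rm d}\xi.$$

Letting $t\to\infty$ gives the second bound. ∎

## 4 Dynamics of Speed Recovery

Throughout this section the road is straight and braking is matched. We split each speed into its running minimum and the recovered speed:

$$m_n(t)=\min_{\xi\le t}v_n(\xi),\qquad y_n=v_n-m_n\ge0,\qquad z_n=y_n+e_n=w_n-m_n\ge0.$$

These functions are locally Lipschitz. Both $y_n$ and $z_n$ vanish for $t\le0$, the first is bounded, and the second grows at most linearly. Hence their Laplace transforms $Y_n$ and $Z_n$ are finite at any fixed real $s>0$.

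By (7), on $[0,t]$ the speed $v_n$ cannot decrease while it is below $m_{n-1}(t)$. Therefore

$$m_n\ge m_{n-1},\qquad\text{and so}\qquad d_n\le y_{n-1}-y_n. \tag{14}$$

### 4.1 A Transfer Function Inequality

**Lemma 1.** *Suppose that $\beta,\gamma\ge0$ and*

$$u_n\le\alpha e_n+\beta d_n+\gamma y_n\qquad\text{whenever } y_n>0. \tag{15}$$

*Then, almost everywhere,*

$$\dot y_n\le\alpha(z_n-y_n)+\beta(y_{n-1}-y_n)+\gamma y_n,\qquad \dot z_n\le\kappa(y_{n-1}-y_n). \tag{16}$$

*For every $s>0$ at which the denominator of (9) is positive,*

$$Y_n\le T(s)\,Y_{n-1},\qquad Z_n\le\frac{\kappa}{s}\,Y_{n-1}. \tag{17}$$

*Proof.* On the open set $\{y_n>0\}$ the function $m_n$ is locally constant. There $\dot y_n=u_n$ and $\dot z_n=\kappa d_n$, so (16) follows from (14) and (15).

At almost every point of $\{y_n=0\}$ we have $\dot y_n=0$. The first inequality holds there because its right-hand side is $\alpha z_n+\beta y_{n-1}\ge0$. For the second, (7) with $b=\kappa$ and (14) give

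$$\dot z_n=\dot e_n=\kappa d_n-u_n\le\kappa d_n^+\le\kappa y_{n-1}.$$

Multiplying (16) by ${\rm e}^{-st}$ and integrating yields

$$(s+\alpha+\beta-\gamma)Y_n\le\alpha Z_n+\beta Y_{n-1},\qquad sZ_n\le\kappa(Y_{n-1}-Y_n).$$

Eliminating $Z_n$ gives the first bound in (17), and $Y_n\ge0$ gives the second. ∎

The two-gain law satisfies (15) with $\gamma=0$, since $\varphi\le\beta d$. Thus (17) holds however often a driver switches between braking and accelerating, and also under saturation. The resulting formula for $\tau_{\rm a}$ has the classical form of a Chernoff bound, or of a linear spreading speed [17].

### 4.2 Propagation of the Lowest Speed

Let $g_n(\xi)=\kappa_n{\rm e}^{-\kappa_n\xi}$, and write $(g_n*f)(t)=\int_0^\infty g_n(\xi)f(t-\xi)\,{\rm d}\xi$.

**Lemma 2.** *Under the hypotheses of Lemma 1, for all $t$,*

$$v_n(t)\le(g_n*m_{n-1})(t)+R_n(t),\qquad R_n(t)=C_0\,{\rm e}^{st}\,Y_{n-1}, \tag{18}$$

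*and $y_n(t)\le R_n(t)$. Here $C_0$ is the largest value of $\kappa(1+\kappa/s)$ among the vehicle types.*

*Proof.* The equation $\dot w_n=\kappa(v_{n-1}+e_n-w_n)$ gives

$$v_n\le w_n=g_n*m_{n-1}+g_n*(y_{n-1}+e_n).$$

For $t\ge0$ the last term is at most $\kappa\int_0^t(y_{n-1}+z_n)\,{\rm d}\xi\le\kappa{\rm e}^{st}(Y_{n-1}+Z_n)$, and it vanishes for $t<0$. Now apply (17). Finally, (16) gives $y_n(t)\le z_n(t)\le\kappa\int_0^ty_{n-1}\,{\rm d}\xi\le R_n(t)$. ∎

The error $R_n$ is small only before the acceleration front arrives. We therefore use (18) up to a time $t_n$ inside the jam, and the monotonicity of $m_n$ afterwards.

Fix $\lambda>1$ and $t_0$, and put $t_n=t_0+\lambda\sum_{k=1}^n1/\kappa_k$. Each $g_n$ is a probability density with mean $1/\kappa_n$ and an exponential tail, and there are finitely many types. Hence we can fix a small $\mu>0$ such that

$$\theta=\max_n\ {\rm e}^{-\mu\lambda/\kappa_n}\int_0^\infty g_n(\xi)\,{\rm e}^{\mu\xi}\,{\rm d}\xi<1.$$

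**Lemma 3.** *Assume (18), and suppose that $m_{n-1}(t)\le A+B{\rm e}^{\mu(t_{n-1}-t)}$ for all $t$, where $B\ge0$. Then, for all $t$,*

$$v_n(t)\le A+\theta B\,{\rm e}^{\mu(t_n-t)}+R_n(t), \tag{19}$$

$$m_n(t)\le\big(A+\theta B+R_n(t_n)\big)+\theta B\,{\rm e}^{\mu(t_n-t)}. \tag{20}$$

*Proof.* Substitution into (18) gives (19). For $t\le t_n$, (20) follows because $m_n\le v_n$ and $R_n$ is nondecreasing. For $t>t_n$, use $m_n(t)\le v_n(t_n)$ and (19) at $t_n$. ∎

## 5 Stability of Traffic Flow

### 5.1 Stability of the Ring Configurations

*Proof of Theorem 1(a).* Let $E(t)=\max_ne_n^-(t)$, and let $\underline\alpha$ and $\overline\alpha$ be the smallest and largest $\alpha_n$. By (6), $E(t)\le E(t'){\rm e}^{-\underline\alpha(t-t')}$ for $t\ge t'$. A slowest vehicle has $d_n\ge0$, hence $u_n\ge-\overline\alpha E$. After time $t'$, the minimum speed can therefore fall by at most $(\overline\alpha/\underline\alpha)E(t')$. Define

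$$\ell(t')=\min_nv_n(t')-(1+\overline\alpha/\underline\alpha)E(t'),\qquad \Delta(t')=v^*-\ell(t').$$

It follows that $v_n(t),w_n(t)\ge\ell(t')$ for $t\ge t'$, and that

$$\Delta(t)\le\Delta(0)+(\overline\alpha/\underline\alpha)E(0). \tag{21}$$

The length of the ring imposes $\sum\pi_nw_n=v^*$, where $\pi_n=\kappa_n^{-1}/\sum_j\kappa_j^{-1}$. Let $\underline\pi=\min\pi_n$. Fix $t'$, abbreviate $\ell=\ell(t')$ and $\Delta=\Delta(t')$, and put $P_n=v_n-\ell$, $Q_n=w_n-\ell$. For $t\ge t'$ we have

$$P_n\ge0,\qquad 0\le Q_n\le\Delta/\underline\pi,\qquad \max_nQ_n\ge\Delta. \tag{22}$$

Since $v_{\max}-\ell\ge\Delta$, we get $V_n(h_n)-\ell\ge\underline\pi Q_n$. Also $d_n^-\le P_n$ and $P_n\le Q_n+E(t')$. Consequently

$$\dot P_n\ge\min\{\alpha_n\underline\pi Q_n,\,a_{\max}\}-(\alpha_n+b_n)P_n\ge cQ_n-CP_n,$$

$$\dot Q_n\ge\kappa_n\big(P_{n-1}-Q_n-E(t')\big).$$

By (21) and (22), the constants $c,C>0$ can be chosen independently of $t'$.

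The matrix of this linear comparison system has nonnegative off-diagonal entries. It is irreducible because the road is closed. Its exponential therefore has strictly positive entries, and comparison with (22) gives $P_n(t'+1)\ge\delta\Delta-C'E(t')$ for some $\delta\in(0,1)$. Hence

$$\Delta(t'+1)\le(1-\delta)\Delta(t')+C''E(t'),$$

so $\Delta$ and $E$ decay exponentially. By (22) and $v_n\le w_n+E$, the distance from uniform flow is at most a constant times $\Delta+E$. This proves convergence. Together with (21), it also proves Lyapunov stability. ∎

*Proof of Theorem 1(b).* Now $E=0$. Put $\ell=\min_{0\le n\le N}v_n$ and $\Delta=v^*-\ell\ge0$. A slowest vehicle does not decelerate, even if it is the CAV, so $\Delta$ is nonincreasing. Freeze $\ell$ and $\Delta$ at time $t'$ and define $P_n,Q_n$ as above. Then

$$P_0=\Delta,\qquad \dot Q_n\ge\kappa_n(P_{n-1}-Q_n),\qquad \dot P_n\ge c\min\{Q_n,\Delta\}-CP_n.$$

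All these variables are nonnegative. If $P_{n-1}$ stays above a fixed fraction of $\Delta$ from some time on, then so does $Q_n$ one time unit later, and so does $P_n$ after another unit. Thus $\Delta(t'+2N)\le(1-\delta)\Delta(t')$ for some $\delta>0$, and $(v_n-v^*)^-$ is integrable.

Moreover, $\int_0^t(v_n-v^*)\,{\rm d}\xi=\sum_{j\le n}(h_j(0)-h_j(t))$ is bounded above, because $h_j\ge h_{\rm st}$. Hence $v_n-v^*$ is integrable, and the headways converge. Accelerations are bounded, so $v_n\to v^*$. Then $u_n$ converges, necessarily to zero, which forces $h_n\to h_n^*$. ∎

### 5.2 String Instability of a Vehicle Chain

*Proof of Theorem 2.* Choose $s>0$ with $r=\langle-\ln T(s)\rangle/s>\rho_2$. Choose $\lambda$ and $\rho_0$ with $\tau_{\rm b}<\rho_0<\lambda\tau_{\rm b}<\rho_1$, and take $t_0=0$. Then $t_n/n\to\lambda\tau_{\rm b}$. Lemma 1 gives $Y_n\le Y_0\,{\rm e}^{-srn+o(n)}$. Thus $R_n(t_n)$ and $R_n(\rho_2n)$ decay exponentially in $n$.

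We first show that the depth of the slowdown cannot decay that fast. From $e_n\ge0$ we have

$$\dot x_n\le w_n-v^*=\kappa_n(x_{n-1}-x_n).$$

Iteration gives $x_k(t)\le\mathbb E\,x_0(t-S_k)$, where $S_k$ is a sum of independent exponential variables with means $1/\kappa_1,\dots,1/\kappa_k$. By Chebyshev's inequality, $S_k/k\to\tau_{\rm b}$ in probability. The function $x_0$ is bounded above and is eventually below $-2M$ for some $M>0$. Hence $x_k(\rho_0k)\le-M$ for large $k$, and so

$$m_k(\rho_0k)\le v^*-\varepsilon_k,\qquad \varepsilon_k=\frac{M}{\rho_0k}.$$

Since $m_k$ is nonincreasing and at most $v^*$, for all $t$ we have

$$m_k(t)\le A_k+B_k{\rm e}^{\mu(t_k-t)},\qquad A_k=v^*-\varepsilon_k,\qquad B_k=\varepsilon_k{\rm e}^{\mu(\rho_0k-t_k)}.$$

Apply Lemma 3 for $n>k$, with $B_n=\theta B_{n-1}$ and $A_n=A_{n-1}+B_n+R_n(t_n)$. Then

$$A_n\le v^*-\varepsilon_k+\frac{\theta B_k}{1-\theta}+\sum_{j>k}R_j(t_j).$$

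The last two terms are exponentially small in $k$, while $\varepsilon_k$ is of order $1/k$. We can therefore fix $k$ so that $A_n\le v^*-\varepsilon_k/2$ for every $n>k$.

For large $n$ we have $t_n\le\rho_1n$. On $[\rho_1n,\rho_2n]$, (19) then gives

$$v_n(t)\le A_n+R_n(\rho_2n)\le v^*-\varepsilon_k/4.$$

This proves (11). The last assertion follows from the expansion

$$\frac{-\ln T(s)}{s}=\frac1\kappa-\frac{\alpha+2\beta-2\kappa}{2\alpha\kappa^2}\,s+O(s^2)\qquad(s\to0).\qquad∎$$

### 5.3 Sharpness of the Threshold

*Proof of Theorem 3.* First remove the saturations at $v_{\max}$ and $a_{\max}$. Then $\dot e_n=-\alpha e_n+(\kappa-\beta)d_n^+$, so $e_n\ge0$. Consider

$$H_n=\frac2\alpha\,e_n^2+\frac1\kappa\,(w_n-v^*)^2.$$

Using $2(\kappa-\beta)\le\alpha$ and $\tilde v_{n-1}^2-\tilde v_n^2=2\tilde v_nd_n+d_n^2$, we find

$$\dot H_n\le-4e_n^2+2e_nd_n^++2(\tilde v_n+e_n)d_n\le\tilde v_{n-1}^2-\tilde v_n^2-(2e_n-d_n^+)^2-(d_n^-)^2.$$

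Integration gives

$$\|\tilde v_n\|_2^2+\|d_n^-\|_2^2\le\|\tilde v_{n-1}\|_2^2,\qquad H_n(t)\le\|\tilde v_0\|_2^2. \tag{23}$$

For a small lead perturbation, all vehicles thus stay uniformly close to uniform flow. The saturations are never reached, and (23) holds for the original model.

Summing (23) over $n$ shows that $\|d_n^-\|_2\to0$. By (7),

$$\frac{\rm d}{{\rm d}t}\big(\tilde v_n|\tilde v_n|\big)\ge-2\kappa|\tilde v_n|\,d_n^-.$$

Integrate this from $0$ to $t$, and also from $t$ to a sequence of times tending to infinity along which $\tilde v_n\to0$. We obtain

$$\|\tilde v_n\|_\infty^2\le2\kappa\|\tilde v_0\|_2\,\|d_n^-\|_2\to0.\qquad∎$$

### 5.4 Persistence of Deep Slowdowns

For the slow-start law, (15) is guaranteed once the vehicle has slowed to $v_{\rm c}$. We must show that each vehicle does so before it first accelerates.

*Proof of Theorem 4.* Take $\lambda=\kappa\rho$, so that $t_n=t_0+\rho n$. The function $y_0$ vanishes until $t_0+L/2$, hence $Y_0\le(v_{\max}/s)\,{\rm e}^{-s(t_0+L/2)}$. Set

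$$\bar R_n(t)=C_1{\rm e}^{s(t-t_0-rn-L/2)},\qquad C_1=v_{\max}\max\{1,\ C_0{\rm e}^{sr}/s\},$$

$$B_n=\theta^nv^*{\rm e}^{-\mu L/2},\qquad A_0=v_{\rm L},\qquad A_n=A_{n-1}+B_n+\bar R_{n-1}(t_n).$$

Since $\rho<r$, the increments of $A_n$ are summable, and their sum tends to zero as $L\to\infty$. Take $L$ so large that $\sup_nA_n+C_1{\rm e}^{-sL/2}\le\bar v$. We prove the following by induction.

1. The speed $v_n$ is nonincreasing up to some time at which $v_n\le A_n$.
2. We have $Y_n\le{\rm e}^{-srn}Y_0$ and $y_n\le\bar R_n$.
3. We have $m_n(t)\le A_n+B_n{\rm e}^{\mu(t_n-t)}$ for all $t$.

All three hold for $n=0$. Assume that they hold for $n-1$. Let $p=g_n*v_{n-1}$ and $t'=\inf\{t:v_{n-1}(t)>p(t)\}$. Up to time $t'$, the function $p$ is nonincreasing and $v_n=w_n=p$ solves (1)–(2). By uniqueness, this is the actual motion.

If $t'\ge t_n$, claims 2 and 3 for the predecessor give

$$v_n(t_n)=p(t_n)\le A_{n-1}+B_n+\bar R_{n-1}(t_n)=A_n.$$

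Suppose instead that $t'<t_n$. We have $p\ge v_{n-1}$ as long as $v_{n-1}$ is nonincreasing. By claim 1, the predecessor has therefore reached $A_{n-1}$ by time $t'$, and

$$v_n(t')=v_{n-1}(t')=m_{n-1}(t')+y_{n-1}(t')\le A_{n-1}+\bar R_{n-1}(t_n)\le A_n.$$

This proves claim 1 for vehicle $n$.

It follows that $y_n>0$ only when $m_n\le A_n\le\bar v$. For the slow-start law we then have $\varphi\le\gamma(v_n-v_{\rm c})^+\le\gamma y_n$. Thus (15) holds for both laws. Lemmas 1 and 2 give claim 2 and $R_n\le\bar R_n\le\bar R_{n-1}$. Lemma 3 then gives claim 3, which closes the induction.

Finally, for $t\in[t_n,t_0+rn]$, (19) yields

$$v_n(t)\le A_{n-1}+B_n+C_1{\rm e}^{-sL/2}\le\bar v.\qquad∎$$

## 6 Conclusions

Global stability on every ring does not imply string stability, and adding linear string stability at the cruising speed does not repair the implication. In our model, prompt braking alone stabilizes rings. A straight road also requires the recovery of speed to keep pace with the braking wave. For identical vehicles with the matched two-gain law, this requirement is $\alpha+2\beta\ge2\kappa$: below this threshold every slowdown grows in duration, and at or above it small perturbations decay. Nonlinear controllers that are proved stable on rings therefore need a separate analysis for highways.

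Several questions remain open. We have not treated response delays or a braking limit. We prove growth in duration, $\mathcal L_2$ norm and energy, but not in peak amplitude, and we do not show that $\tau_{\rm a}-\tau_{\rm b}$ is the exact growth rate. For mixed traffic, our condition is only shown to be sufficient for instability. Finally, our laws are Lipschitz but have kinks, and we do not know whether an everywhere smooth law can behave in the same way.

## Appendix

### Stronger Than Matched Braking

Theorem 1 holds for all $b\ge\kappa$. We now show that the growing jam does not rely on the equality $b=\kappa$ either.

Consider identical two-gain vehicles with

$$\alpha+2\beta<2\kappa,\qquad \kappa<b<\kappa+\frac{\alpha(2\kappa-\alpha)}{2(2\kappa+\alpha)}. \tag{24}$$

The upper bound on $b$ says that $(\alpha+\hat\beta)(b-\hat\beta)<\alpha\kappa$ at $\hat\beta=\kappa-\alpha/2$. By continuity, we can fix $\hat\beta\in(\beta,\kappa-\alpha/2)$ such that, with $\chi=\hat\beta/\alpha$,

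$$(1+\chi)(b-\hat\beta)\le\kappa. \tag{25}$$

Let $\tau_{\rm a}$ be computed from (9)–(10) with $\hat\beta$ in place of $\beta$. Then $\tau_{\rm a}>\tau_{\rm b}=1/\kappa$.

**Proposition 1.** *Under (24), conclusion (11) holds with this $\tau_{\rm a}$ for every slowdown satisfying $\chi\,(v^*-\inf v_0)\le v_{\max}-v^*$.*

*Proof.* We recover (17) and (18). Inequality (14) remains valid. Put

$$q=m_n-m_{n-1}\ge0,\qquad D=y_{n-1}-y_n,\qquad f=(e_n-\chi q)^+,$$

and redefine $z_n=y_n+f$. Then $d_n=D-q$, and the restriction on the slowdown gives $m_n+\chi q\le v_{\max}$.

Let $U=\alpha(V(h_n)-v_n)+\varphi$ be the unsaturated acceleration. We have $\alpha e_n\le\alpha f+\hat\beta q$, and $\varphi\le kd_n$ for every $k\in[\beta,b]$. Hence

$$u_n\le U\le\alpha f+kD\qquad\text{for } k=\hat\beta \text{ and } k=\kappa. \tag{26}$$

Taking $k=\hat\beta$ gives the first inequality in (16), with $\hat\beta$ for $\beta$ and $\gamma=0$, exactly as in Lemma 1. The second inequality, $\dot z_n\le\kappa D$, holds almost everywhere in each of three cases.

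- On $\{f=0\}$ we have $\dot z_n=\dot y_n$. If $y_n>0$, use (26) with $k=\kappa$. If $y_n=0$, then $\dot y_n=0\le\kappa D$.
- On $\{f>0,\ y_n>0\}$ we have $\dot m_n=0$, so $\dot z_n=\kappa d_n+\chi\dot m_{n-1}\le\kappa D$.
- On $\{f>0,\ y_n=0\}$ we have $\dot m_n=u_n$, so $\dot z_n\le\kappa d_n-(1+\chi)u_n$. Here $V(h_n)-v_n=\min\{e_n,v_{\max}-m_n\}\ge\chi q\ge\chi d_n^-$, which gives $u_n\ge-(b-\hat\beta)d_n^-$. By (25), $\dot z_n\le\kappa d_n^+\le\kappa D$.

Thus (17) holds with $\hat\beta$ in place of $\beta$.

Next write $u_n=\alpha e_n+bd_n-F$, where

$$F=\alpha(w_n-v_{\max})^++(b-\beta)d_n^++(U-a_{\max})^+.$$

We have $w_n\le m_n+\chi q+z_n\le v_{\max}+z_n$ and $d_n^+\le y_{n-1}$. Together with (26), this gives $0\le F\le C(z_n+y_{n-1})$. Variation of constants yields $v_n=g*v_{n-1}-\tilde g*F$, where $g$ and $\tilde g$ are the bounded impulse responses of

$$\frac{bs+\alpha\kappa}{s^2+(\alpha+b)s+\alpha\kappa}\qquad\text{and}\qquad\frac{s}{s^2+(\alpha+b)s+\alpha\kappa}.$$

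At the zero $s=-\alpha\kappa/b$ of the first fraction, the denominator equals $\alpha^2\kappa(\kappa-b)/b^2<0$. This zero therefore lies between two negative real poles, and both residues are positive. So $g$ is a probability density with mean $1/\kappa$ and an exponential tail.

By (17), both $g*y_{n-1}$ and $|\tilde g*F|$ are at most a constant times ${\rm e}^{st}Y_{n-1}$. Hence (18) holds with $g_n=g$ and a larger $C_0$. Lemma 3 and the proof of Theorem 2 use only (17), (18), these properties of $g_n$, and $e_n\ge0$. They apply without change. ∎
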